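\documentclass[10pt,journal,letterpaper,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite,algorithm,algpseudocode}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\allowdisplaybreaks

\begin{document}

\title{Binary Offloading Games With Symmetric Interference of Fixed Rank:
Exact Equilibria in Strongly Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Chen's computation offloading game, each of $N$ mobile users either computes
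locally or uploads its task over a shared wireless channel. A potential function
guarantees a pure Nash equilibrium, but gives no polynomial bound on the time
needed to find one. We prove that whenever the interference matrix is symmetric
of rank $d$, a coordinator can compute an exact equilibrium with $N^{O(d^2)}$
arithmetic operations. This covers a base-station that uses maximum ratio
combining with any fixed number of antennas. Equivalently, a single-flip local
optimum of any quadratic $0$--$1$ function of fixed rank can be found in strongly
polynomial time, although finding a global optimum is NP-hard at rank one. Three
further results mark the limits of the theorem. At rank six, every improvement
path from some initial profile can be exponentially long. With an unbounded
number of antennas, finding an equilibrium is PLS-complete. It is also
PLS-complete with one antenna if each user's rate is a sum over ten subbands.
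\end{abstract}

\section{Introduction}

A mobile device can save time and energy by sending a demanding task to the
cloud. The saving depends on the uplink rate, which falls when other devices
upload at the same time. Chen \cite{chen} modeled this conflict as a game in
which every user makes one binary decision, and proved that a pure Nash
equilibrium always exists. His mechanism lets one dissatisfied user change its
decision in each slot, until no such user is left.

An equilibrium is useful only if it can be found before the tasks are due. In
\cite{chen}, the evidence for fast convergence is numerical. The potential
function gives only a pseudo-polynomial bound, which grows with the spread and
the precision of the received powers. For general symmetric interference, no
polynomial algorithm should be expected, since the problem then contains the
PLS-complete problem of finding a locally maximum cut \cite{sy}.

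Interference at a common receiver is not general, however. In \cite{chen}, the
potential couples two users through the product of their received powers, so the
interference matrix has rank one. If the base-station has $M$ antennas and uses
maximum ratio combining, the rank is at most $M^2$, however many users there are.
In this paper we ask whether low rank alone makes equilibria tractable, and we
prove that it does. Our contributions are the following.

\begin{itemize}
\item \emph{Exact equilibria at every fixed rank}: For binary decisions and a
symmetric interference matrix of rank $d$, we compute a pure Nash equilibrium
with $N^{O(d^2)}$ arithmetic operations (Theorem~\ref{thm:main}). No assumption
is made on the signs of the eigenvalues or on the magnitudes of the data. The
result therefore also applies to local Max-Cut and to Hopfield networks with
weight matrices of fixed rank.
\item \emph{A method that does not follow best responses}: We build a hierarchy
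of polynomial-size libraries of joint updates. One update of a level gains nearly
as much as two successive updates of the level below, and a bisection through the
hierarchy ends at an exact equilibrium. No scheduling of single updates can give
the same guarantee from every start: at rank six, all improvement paths from some
profile can be exponentially long (Theorem~\ref{thm:exp}).
\item \emph{Limits of tractability}: Finding an equilibrium is PLS-complete when
the number of antennas is part of the input (Theorem~\ref{thm:many}). It is also
PLS-complete when rates add over ten subbands (Theorem~\ref{thm:bands}). Thus it
is not enough that the users interact through a constant number of aggregates.
\end{itemize}

Our mechanism is run by a coordinator that knows the interference matrix and one
threshold per user. Its exponent is large, and we present it as a complexity
result rather than as a protocol for deployment.

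Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} gives
the system model. Section~\ref{sec:game} formulates the game, and
Section~\ref{sec:mech} presents the mechanism. Section~\ref{sec:hard} states the
lower bounds and Section~\ref{sec:concl} concludes. The proofs are in the
Appendix.

\section{Related Work}\label{sec:related}

Chen \emph{et al.} \cite{chen16} extended the game of \cite{chen} to several
channels. Their convergence bound assumes integer data and depends on their
magnitudes. Jo\v{s}ilo and D\'an \cite{jd} gave polynomial algorithms for
offloading games in which congestion depends only on the number of users. Wang
\emph{et al.} \cite{wxd} studied offloading to a multi-antenna base-station as a
centralized optimization problem. With one antenna, an equilibrium can be built
greedily, by considering the users in decreasing order of the total received
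power that they tolerate. This is analogous to the greedy construction for
parallel links \cite{fkkms}, and it relies on interference being a scalar.

The class PLS of local search problems was introduced by Johnson \emph{et al.}
\cite{jpy}. Sch\"affer and Yannakakis \cite{sy} proved PLS-completeness for local
Max-Cut and for stable states of Hopfield networks \cite{hop}. Known tractable
cases include cubic graphs \cite{poljak} and instances with few distinct weights
\cite{ghkm}. Exponentially long improvement paths under every pivot rule occur
already at degree four \cite{mt,ms}. For quadratic $0$--$1$ functions of fixed
rank, earlier work concerns the global optimum. Allemand \emph{et al.}
\cite{afls} maximize a positive semidefinite form of fixed rank in polynomial
time. Interference has the opposite sign, and the general problem is NP-hard at
rank one, with a pseudo-polynomial algorithm at fixed rank \cite{ckm}. We know of
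no earlier polynomial algorithm for local optima at every fixed rank.

Several of our tools are borrowed. Keeping one partial solution per grid cell is
the trimming idea behind knapsack approximation \cite{ik}. We choose the grid by
an affine normalization, as in geometric coresets \cite{ahv}, using a
maximum-volume basis \cite{ak}. The number of levels is bounded by an argument
of Goemans, reported in \cite{radzik}. In the lower bounds, the two alternating
copies of a circuit come from \cite{krentel,sy}, and confining the number of
active variables to two adjacent values resembles the odd bisections of
\cite{mmrs}. The use of sum capacity as a potential is known from power control
games \cite{sbp}.

\section{System Model}\label{sec:model}

A set $\cN=\{1,\dots,N\}$ of users shares one base-station. As in \cite{chen},
the users and their channels stay fixed during an offloading period.

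\subsection{Communication Model}

Let $a_n=1$ if user $n$ offloads and $a_n=0$ otherwise, and write
$\ba=(a_1,\dots,a_N)$. The base-station has $M$ antennas. User $n$ has
transmission power $p_n>0$, channel vector $h_n\in\mathbb{C}^M\setminus\{0\}$ and
background noise power $\omega_n>0$. Under maximum ratio combining, the
base-station decodes user $n$ from the projection of the received signal onto
$h_n$. With bandwidth $W$, the uplink rate is
\begin{equation}\label{eq:rate}
R_n(\ba)=W\log_2\left(1+\frac{p_n\|h_n\|^4}
{\omega_n\|h_n\|^2+\sum_{m\ne n}a_mp_m|h_n^*h_m|^2}\right).
\end{equation}
For $M=1$ this is the rate of \cite{chen}, with channel gain $|h_n|^2$.

\subsection{Computation Model}

We keep the overheads of \cite{chen}. Local computing costs user $n$ a constant
$Z_n^l$. Offloading costs
\begin{equation}\label{eq:cost}
Z_n^c(\ba)=\frac{(\gamma_n^T+\gamma_n^Ep_n)B_n}{R_n(\ba)}+\gamma_n^TT_n^c .
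\end{equation}
Here $B_n>0$ is the input size, $T_n^c$ is the execution time in the cloud, and
$\gamma_n^T,\gamma_n^E\ge0$ are the weights of time and energy, not both zero.

\section{Computation Offloading Game}\label{sec:game}

\subsection{Game Formulation}

Each user minimizes its own overhead. A profile is a \emph{Nash equilibrium} if
no user can strictly lower its overhead by changing its decision. We work with
the following class of games.

\begin{defn}
A \emph{rank-$d$ offloading game} is given by a real symmetric $N\times N$ matrix
$J$ of rank at most $d$ and real thresholds $L_1,\dots,L_N$. Let
$I_n(\ba)=\sum_{m\ne n}J_{nm}a_m$. User $n$ strictly prefers offloading if
$I_n(\ba)<L_n$, strictly prefers local computing if $I_n(\ba)>L_n$, and is
otherwise indifferent.
\end{defn}

The pair $(J,L)$ is the input of our algorithm. The diagonal of $J$ does not
affect the game, and may be chosen so as to make the rank small.

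\subsection{Game Property}

The threshold and potential arguments of \cite{chen} carry over directly.

\begin{lem}\label{lem:game}
The game defined by \eqref{eq:rate} and \eqref{eq:cost} is a rank-$M^2$
offloading game with $J_{nm}=p_np_m|h_n^*h_m|^2$. In any rank-$d$ offloading
game, a unilateral change strictly benefits the user who makes it if and only if
it strictly lowers
\begin{equation}\label{eq:pot}
\Phi(\ba)=\sum_{n<m}J_{nm}a_na_m-\sum_nL_na_n .
\end{equation}
\end{lem}

The proof is in Section~\ref{pf:game}. The equilibria are therefore the profiles
at which no single flip lowers $\Phi$.

A user whose column of $J$ is zero can be given its best decision and removed.
So we assume that there is no such user, that $N\ge2$, and that $d\le N$.
Gaussian elimination gives vectors $u_n,v_n\in\mathbb{R}^d$ with
$J_{mn}=\langle u_m,v_n\rangle$ and $v_n\ne0$.

For $P\subseteq\cN$ and $z\in\{0,1\}^P$, let $\ba[z]$ be the profile obtained by
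overwriting $\ba$ with $z$ on $P$. Put $t(z)=\sum_{n\in P}z_nv_n$ and
$e(z)=\Phi(\boldsymbol{0}[z])$. Then
\begin{equation}\label{eq:split}
\Phi(\ba[z])=c+e(z)+\langle\phi,t(z)\rangle,\qquad
\phi=\sum_{m\notin P}a_mu_m,
\end{equation}
where $c$ does not depend on $z$. The users outside $P$ thus act on those inside
only through the \emph{field} $\phi\in\mathbb{R}^d$.

Define the \emph{closure} of a set $F\subseteq\cN$ by
\[
\cl(F)=\Big\{m\in\cN:\ v_m=\sum_{n\in F}\alpha_nv_n
\text{ for some }\alpha\text{ with }\sum_{n\in F}\alpha_n^2\le1\Big\}.
\]
We have $\cl(\varnothing)=\varnothing$ and $F\subseteq\cl(F)$, and
$F\subseteq F'$ implies $\cl(F)\subseteq\cl(F')$. We never iterate this
operation. At fixed rank there are only polynomially many closures.

\begin{lem}\label{lem:family}
A family $\cE$ of $N^{O(d^2)}$ sets that contains $\cl(F)$ for every
$F\subseteq\cN$ can be listed with $N^{O(d^2)}$ operations.
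\end{lem}

The proof is in Section~\ref{pf:family}. A \emph{piece} is the intersection of a
member of $\cE$ with a possibly empty interval of indices. Since
$\cN=\cl(\cN)\in\cE$, every singleton is a piece. Let $\cA$ be the family of
unions of three pieces, and let $\cD\supseteq\cA$ be the family of unions of nine
pieces. Both have $N^{O(d^2)}$ members.

\section{Computation Offloading Mechanism}\label{sec:mech}

\subsection{Mechanism Design}

We would like to store, for each $P\in\cD$, a short list of good joint decisions.
The difficulty is that the best decision depends on the field, which has
exponentially many possible values. Rounding the field causes errors on the scale
of the strongest users, and these may exceed all the improvement that remains.

The way out is that a user who is nearly indifferent reveals a component of the
field. Suppose that the users of $F$ can all be flipped within a potential range
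$G$, and that $P\subseteq\cl(F)$. Then the field on $P$ is close to one of
polynomially many values that can be computed in advance. The error is
proportional to $G$, however small $G$ is. The mechanism has three parts that
exploit this.

\subsubsection{Menus and Their Compression}

A \emph{menu} on $P$ is a set $\cZ\subseteq\{0,1\}^P$. Its \emph{gain} at $\ba$ is
\[
g(\ba,\cZ)=\max_{z\in\cZ}\big(\Phi(\ba)-\Phi(\ba[z])\big),
\]
which is $-\infty$ if $\cZ$ is empty.

\begin{defn}
Let $0\le\delta\le1$ and $G\ge0$. A menu $\cZ$ \emph{$(\delta,G)$-supports} a set
$F\subseteq\cN$ at $\ba$ if $(1-\delta)v_n\in\cW-\cW$ for every $n\in F$, where
\[
\cW=\conv\{t(z):z\in\cZ,\ \Phi(\ba[z])\le\Phi(\ba)+\delta G\}
\]
and $\cW-\cW$ is the set of differences of two points of $\cW$.
\end{defn}

\begin{lem}\label{lem:compress}
Let $\cY$ be a menu on $P\ne\varnothing$, and let $0<\epsilon\le1/4$. With
$(|\cY|+1)(N/\epsilon)^{O(d)}$ operations one can compute a menu
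$\operatorname{Compress}(\cY)\subseteq\cY$ of size at most $(N/\epsilon)^{O(d)}$
with the following property, simultaneously for all $\ba,F,\delta,G$. If $\cY$
$(\delta,G)$-supports $F$ at $\ba$, and
\[
P\subseteq\cl(F),\qquad\delta\le1/2,\qquad g(\ba,\cY)\le G,
\]
then $\operatorname{Compress}(\cY)$ $(\delta+2\epsilon,G)$-supports $F$ at $\ba$,
and its gain at $\ba$ is at least $g(\ba,\cY)-\epsilon G$.
\end{lem}

The proof is in Section~\ref{pf:compress}.

\subsubsection{Libraries}

Let $K$ be the least integer with
\begin{equation}\label{eq:K}
(3/2)^K>N^2\cdot(N^2)!\cdot5^{N^2},
\end{equation}
so that $K=O(N^2\log N)$. Fix $\epsilon=1/(6NK)$, and put $\delta_k=3N\epsilon k$
for $0\le k\le K$. Then $\delta_k\le1/2$.

For $z\in\{0,1\}^P$ and $z'\in\{0,1\}^Q$, let $z\triangleleft z'$ be the
assignment on $P\cup Q$ that equals $z'$ on $Q$ and $z$ on $P\setminus Q$. For
two menus, $\cZ\triangleleft\cZ'$ consists of all such combinations.

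The \emph{library} of level $k$ has one menu $\cZ_k(D)$ for each $D\in\cD$. At
every level, $\cZ_k(\varnothing)$ consists of the empty assignment. At level
zero, $\cZ_0(\{n\})=\{0,1\}^{\{n\}}$, and $\cZ_0(D)$ is empty for $|D|\ge2$. Given
level $k$, we treat the nonempty sets $D\in\cD$ in order of increasing size, and
put
\begin{align}
\cY_{k+1}(D)&=\bigcup_{\substack{P,Q\in\cA\\P\cup Q=D}}
\big(\cZ_k(P)\triangleleft\cZ_k(Q)\big)\ \cup
\bigcup_{\substack{m\in D\\D\setminus\{m\}\in\cD}}
\big(\cZ_{k+1}(D\setminus\{m\})\times\{0,1\}^{\{m\}}\big),\label{eq:Y}\\
\cZ_{k+1}(D)&=\operatorname{Compress}(\cY_{k+1}(D)).\label{eq:Z}
\end{align}
The libraries depend on the game, but not on any current profile.

\subsubsection{Ladders and Bisection}

Compression is reliable only when the support condition holds. We therefore use
a library update only if it comes with the following certificate.

\begin{defn}
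A \emph{level-$k$ ladder} at $\ba$ is a chain
$\varnothing=P_0\subset P_1\subset\dots\subset P_\ell$ in $\cA$, with $\ell\ge0$
and $|P_i|=i$, such that
\begin{enumerate}
\item its \emph{gain} $g=g(\ba,\cZ_k(P_\ell))$ is nonnegative, and
\item for each $i\ge1$, the menu $\cZ_k(P_i)$ $(\delta_k,g)$-supports at $\ba$
some set whose closure contains $P_i$.
\end{enumerate}
\end{defn}

The chain with $\ell=0$ is a ladder of gain zero. Let $g_k(\ba)\ge0$ be the
largest gain of a level-$k$ ladder at $\ba$. Let $S_k(\ba)=\ba[z]$, where $z$ is
a best element of the last menu of such a ladder, with ties broken in any fixed
way. Thus $g_k(\ba)=\Phi(\ba)-\Phi(S_k(\ba))$. Algorithm~\ref{alg} descends
through the levels and makes at most one update at each.

\begin{algorithm}[h]
\caption{Exact equilibrium of a rank-$d$ offloading game}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input}: $J$, $L$ and any initial profile $\ba^K$.
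\State \textbf{build} the libraries of levels $0,\dots,K$ by \eqref{eq:Y} and
\eqref{eq:Z}.
\For{$k=K-1$ down to $0$}
\State \textbf{set} $\ba^k$ to whichever of $\ba^{k+1}$ and $S_k(\ba^{k+1})$ has
the smaller value of $g_k$.
\EndFor
\State \textbf{return} $\ba^0$.
\end{algorithmic}
\end{algorithm}

\subsection{Performance Analysis}

The central fact is that one update of level $k+1$ nearly matches two successive
updates of level $k$.

\begin{lem}\label{lem:double}
For every profile $\ba$ and every $0\le k<K$,
\[
g_{k+1}(\ba)\ge\tfrac34\big(g_k(\ba)+g_k(S_k(\ba))\big).
\]
\end{lem}

The proof is in Section~\ref{pf:double}. By the lemma, each iteration of
Algorithm~\ref{alg} reduces the available gain to at most two thirds of its
value. At level zero, the available updates include every improving flip. This
leads to our main result.

\begin{thm}\label{thm:main}
For every rank-$d$ offloading game and every initial profile $\ba^K$,
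Algorithm~\ref{alg} returns a pure Nash equilibrium $\ba^0$ with
$\Phi(\ba^0)\le\Phi(\ba^K)$. It uses $N^{O(d^2)}$ arithmetic operations and
comparisons. For fixed $d$ and rational input, it runs in strongly polynomial
time.
\end{thm}

The proof is in Section~\ref{pf:main}.

\begin{cor}
Each of the following can be computed in strongly polynomial time.
\begin{enumerate}
\item A pure Nash equilibrium of the game \eqref{eq:rate}--\eqref{eq:cost} for
fixed $M$, given the powers, the channels and the thresholds $L_n$.
\item A single-flip local minimum of $x^\top Qx+c^\top x$ over $\{0,1\}^N$, for
any $c$ and any symmetric $Q$ of fixed rank.
\item A single-flip locally maximum cut, or a stable state of a Hopfield network
with arbitrary thresholds, when the weights are the off-diagonal entries of a
given symmetric matrix of fixed rank.
\end{enumerate}
\end{cor}

The first item follows from Lemma~\ref{lem:game}. For the second, take $J=2Q$ and
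$L_n=-Q_{nn}-c_n$. The third is a special case of the second.

\section{Hardness Results}\label{sec:hard}

One might hope to obtain Theorem~\ref{thm:main} by choosing a good order of
updates in the mechanism of \cite{chen}. Our first lower bound rules this out
for general matrices of fixed rank and a prescribed initial profile.

\begin{thm}\label{thm:exp}
For every positive multiple $N$ of four, there is a rank-$6$ offloading game with
all $J_{nm}>0$, together with a profile from which every sequence of improving
unilateral changes needs at least $2^{N/4}$ steps to reach an equilibrium.
\end{thm}

The proof is in Section~\ref{pf:exp}. We do not claim that this matrix arises
from an antenna array. Next, the restriction on the number of antennas cannot be
dropped unless every problem in PLS has a polynomial algorithm.

\begin{thm}\label{thm:many}
When $M$ is part of the input, finding a pure Nash equilibrium of the game
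\eqref{eq:rate}--\eqref{eq:cost}, given rational powers, channels and thresholds,
is PLS-complete.
\end{thm}

The proof is a direct reduction from Max-Cut, given in Section~\ref{pf:many}.

Finally, consider one antenna and a frequency-selective channel. An offloading
user $n$ is received with power $q_{nf}\ge0$ on subband $f$, which has bandwidth
$W$ and noise power $\omega_f>0$. Its rate is
\begin{equation}\label{eq:bands}
R_n(\ba)=W\sum_f\log_2\Big(1+\frac{q_{nf}}{\omega_f+\sum_{m\ne n}a_mq_{mf}}\Big).
\end{equation}
By \eqref{eq:cost}, the user compares this rate with a break-even rate, which we
write as $W\pi_n/\ln2$. The input consists of the rational numbers $q_{nf}$,
$\omega_f$ and $e^{\pi_n}>1$. With one subband, this is an instance of the game
of \cite{chen}.

\begin{thm}\label{thm:bands}
The offloading game with rates \eqref{eq:bands} always has a pure Nash
equilibrium. Finding one is PLS-complete already for ten subbands.
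\end{thm}

The proof is in Section~\ref{pf:bands}. All three lower bounds use numbers of
polynomial bit length but exponential range.

\section{Conclusion}\label{sec:concl}

Binary offloading games with symmetric interference of fixed rank have exact
equilibria that can be computed in strongly polynomial time, even though
improvement paths can be exponentially long. The same holds for single-flip local
optima of all quadratic $0$--$1$ functions of fixed rank. The conclusion fails,
unless all of PLS is tractable, if the rank is unbounded or if rates add over ten
subbands.

We leave open whether the running time can be reduced to $f(d)N^{O(1)}$, and
whether the libraries can be built without a coordinator. We also leave open the
complexity of the game when a base-station with a fixed number of antennas uses
the minimum mean square error receiver.

\section{Appendix}

We use the fact that a linear program with $q$ variables and $n$ constraints can
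be solved deterministically with $q^{O(q)}n$ arithmetic operations \cite{cm}.

\subsection{Proof of Lemma \ref{lem:game}}\label{pf:game}

The number $J_{nm}$ is the trace inner product of $p_nh_nh_n^*$ and
$p_mh_mh_m^*$. The Hermitian $M\times M$ matrices form a real space of dimension
$M^2$, so $J$ has rank at most $M^2$.

If $Z_n^l\le\gamma_n^TT_n^c$, user $n$ always prefers local computing, and we
take $L_n=-1$. Otherwise, define $\theta_n>0$ by
\[
W\log_2(1+\theta_n)=\frac{(\gamma_n^T+\gamma_n^Ep_n)B_n}{Z_n^l-\gamma_n^TT_n^c}.
\]
The ratio inside the logarithm in \eqref{eq:rate} equals
$J_{nn}/(\omega_np_n\|h_n\|^2+I_n(\ba))$. Hence $Z_n^c(\ba)-Z_n^l$ has the sign of
$I_n(\ba)-L_n$, where $L_n=J_{nn}/\theta_n-\omega_np_n\|h_n\|^2$. Finally,
changing $a_n$ from $0$ to $1$ changes $\Phi$ by exactly $I_n(\ba)-L_n$. \qed

\subsection{Proof of Lemma \ref{lem:family}}\label{pf:family}

Let $\cE$ consist of the sets $E\subseteq\cN$ for which some symmetric
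$d\times d$ matrix $A$ satisfies $v_m^\top Av_m<1$ for $m\in E$ and
$v_m^\top Av_m>1$ for $m\notin E$.

Given $F$, let $\Sigma=\sum_{n\in F}v_nv_n^\top$. As $\lambda$ decreases to zero,
$v_m^\top(\Sigma+\lambda I)^{-1}v_m$ increases strictly. Its limit is the least
value of $\sum\alpha_n^2$ over the representations
$v_m=\sum_{n\in F}\alpha_nv_n$, and is infinite if there is none. Taking
$A=(\Sigma+\lambda I)^{-1}$ with $\lambda$ small shows that $\cl(F)\in\cE$.

The members of $\cE$ correspond to the open cells of an arrangement of $N$
hyperplanes in dimension $q=d(d+1)/2$, so there are at most $(N+1)^q$ of them. To
list them, insert the hyperplanes one at a time. Test both extensions of each
current sign pattern by a linear program in $q+1$ variables that maximizes the
smallest slack. \qed

\subsection{Proof of Lemma \ref{lem:compress}}\label{pf:compress}

\emph{Construction.} Let $r\le d$ be the dimension of the span of
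$\{v_m:m\in P\}$. Among these vectors, choose by enumeration a basis
$b_1,\dots,b_r$ of largest absolute determinant, and use it as the coordinate
system of the span. By Cramer's rule, $v_m\in[-1,1]^r$ for $m\in P$. So
$t(z)\in[-N,N]^r$ for all $z\in\cY$. Put
\[
\mu=\frac1{4Nd},\qquad\sigma=\frac{\epsilon\mu}{2d},
\]
and partition the space into half-open cubes of side $\sigma$, called cells.

For $y\in\conv t(\cY)$, let $E(y)$ be the minimum of $\sum_z\lambda_ze(z)$ over
probability vectors $\lambda$ on $\cY$ with $\sum_z\lambda_zt(z)=y$. The dual
linear program has $r+1$ variables, and it is unbounded exactly when
$y\notin\conv t(\cY)$.

Call a point $\tau\in\mu\mathbb{Z}^r$ \emph{usable} if $\tau$ and all the points
$\tau+\mu b_i$ lie in $\conv t(\cY)$. For usable $\tau$, define a linear
functional $\psi_\tau$ by
\[
\psi_\tau(b_i)=\frac{E(\tau)-E(\tau+\mu b_i)}{\mu}.
\]
For every usable $\tau$ and every cell that meets $t(\cY)$, keep one $z\in\cY$
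that minimizes $e(z)+\psi_\tau(t(z))$ among those with $t(z)$ in that cell. The
kept elements form $\operatorname{Compress}(\cY)$. There are at most
$(2N/\mu+1)^r$ usable points and $(2N/\sigma+2)^r$ relevant cells. This gives the
bounds on size and time.

\emph{Locating the field.} Let $\ba,F,\delta,G$ satisfy the hypotheses. Let $\cW$
be the convex hull in the definition of support, and let
$\cH=\conv\{\pm v_n:n\in F\}$. Since $P\ne\varnothing$, both $F$ and $\cW$ are
nonempty. The set $\cW-\cW$ is convex and symmetric, so
$(1-\delta)\cH\subseteq\cW-\cW$. Since $P\subseteq\cl(F)$, each $b_i$ is a
combination of the $v_n$, $n\in F$, whose coefficients have absolute sum at most
$N$. That is,
\begin{equation}\label{eq:bi}
b_i\in N\cH .
\end{equation}
As $\delta\le1/2$, the set $\cW$ contains a translate of the segment
$[0,b_i/(2N)]$ for each $i$. Averaging these $r$ segments shows that $\cW$
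contains a cube of side $1/(2Nr)\ge2\mu$. So there is a usable $\tau$ with
$\tau+[0,\mu]^r\subseteq\cW$.

With $c$ and $\phi$ from \eqref{eq:split}, let $h(y)=c+E(y)+\langle\phi,y\rangle$.
This is the least average of $\Phi(\ba[z])$ over distributions on $\cY$ whose
mean of $t(z)$ is $y$. Therefore
\[
\Phi(\ba)-G\le h(y)\le\Phi(\ba)+\delta G\qquad(y\in\cW),
\]
and consequently
\begin{equation}\label{eq:field}
|\langle\phi,b_i\rangle-\psi_\tau(b_i)|
=\frac{|h(\tau+\mu b_i)-h(\tau)|}{\mu}\le\frac{2G}{\mu}.
\end{equation}

\emph{Preserving gain and support.} For $z\in\cY$, let $\hat z$ be the element
kept for this $\tau$ and for the cell of $t(z)$. By its choice, \eqref{eq:split}
and \eqref{eq:field},
\begin{equation}\label{eq:rep}
\Phi(\ba[\hat z])\le\Phi(\ba[z])+r\sigma\frac{2G}{\mu}\le\Phi(\ba[z])+\epsilon G .
\end{equation}
This proves the claim about the gain. By \eqref{eq:bi}, we also have
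$t(z)-t(\hat z)\in\sigma rN\cH\subseteq\epsilon\cH$.

Let $\cW'$ be the convex hull associated with $\operatorname{Compress}(\cY)$ and
the parameters $(\delta+2\epsilon,G)$. If $z$ is one of the elements that
generate $\cW$, then $t(\hat z)\in\cW'$ by \eqref{eq:rep}. Thus
$\cW\subseteq\cW'+\epsilon\cH$, and
\[
(1-\delta)\cH\subseteq(\cW'-\cW')+2\epsilon\cH .
\]
These sets are compact and convex. Comparing the maximum of an arbitrary linear
functional on both sides gives $(1-\delta-2\epsilon)\cH\subseteq\cW'-\cW'$, as
required. \qed

\subsection{Proof of Lemma \ref{lem:double}}\label{pf:double}

We use two immediate properties of support at a fixed profile $\ba$.
\begin{itemize}
\item[(S1)] Support is preserved when the menu is enlarged on the same domain. It
is also preserved when $(\delta,G)$ is replaced by $(\delta',G')$ with
$\delta\le\delta'\le1$ and $\delta G\le\delta'G'$. A menu that supports two sets
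with the same parameters supports their union.
\item[(S2)] If $m$ is outside the domain of $\cZ$, then passing to
$\cZ\times\{0,1\}^{\{m\}}$ preserves support and does not lower the gain. Indeed,
the extensions with $z_m=a_m$ give the same profiles as before, and their values
of $t$ are all translated by $a_mv_m$.
\end{itemize}

Let $P_0\subset\dots\subset P_\ell$ be the ladder that defines
$\ba'=S_k(\ba)=\ba[z']$. Let $Q_0\subset\dots\subset Q_{\ell'}$ be the ladder that
defines $S_k(\ba')=\ba'[z'']$. Put $G_0=g_k(\ba)+g_k(\ba')$. We may assume that
$G_0>0$, and then $s=\ell+\ell'\ge1$.

\emph{Step 1: Joining the two ladders.} Put $U_i=P_i$ for $0\le i\le\ell$, and
$U_{\ell+j}=P_\ell\cup Q_j$ for $1\le j\le\ell'$. These sets are nested, each adds
at most one user to its predecessor, and only $U_0$ is empty. We claim that for
every $1\le i\le s$ there is a set $F_i'$ such that
\begin{equation}\label{eq:seed}
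\cY_{k+1}(U_i)\ \ (\delta_k,G_0)\text{-supports }F_i'\text{ at }\ba,
\end{equation}
where $P_i\subseteq\cl(F_i')$ for $i\le\ell$, and $Q_j\subseteq\cl(F_{\ell+j}')$.

For $i\le\ell$, this follows from the first ladder, because $\cY_{k+1}(U_i)$
contains $\cZ_k(P_i)\triangleleft\cZ_k(\varnothing)=\cZ_k(P_i)$. For $i=\ell+j$,
the menu contains $z'\triangleleft z$ for every $z\in\cZ_k(Q_j)$. We have
$\ba[z'\triangleleft z]=\ba'[z]$, and $t(z'\triangleleft z)-t(z)$ does not depend
on $z$. Also $\Phi(\ba')+\delta_kg_k(\ba')\le\Phi(\ba)+\delta_kG_0$. So the support
at $\ba'$ given by the second ladder implies \eqref{eq:seed}.

Put $F_i=F_1'\cup\dots\cup F_i'$ and $C_i=\cl(F_i)$, with $F_0=C_0=\varnothing$.
The sets $C_i$ are nested members of $\cE$, and $U_i\subseteq C_i$.

\emph{Step 2: A chain in $\cA$.} The sets $U_i$ need not belong to $\cA$, so we
build another chain. Start from $C_0$, and pass from $C_{i-1}$ to $C_i$ by adding
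one user at a time. First add the user in $U_i\setminus C_{i-1}$, if there is
one; there is at most one, since $U_{i-1}\subseteq C_{i-1}$. Then add the other
missing users of $C_i$ in increasing order. Every set produced has the form
\[
C_{i-1}\cup(U_i\setminus C_{i-1})\cup(C_i\cap\{1,\dots,j\}).
\]
It therefore belongs to $\cA$, and it lies between $U_i$ and $C_i$. We call the
result the \emph{target chain}.

For any set $D$, let $\iota(D)$ be the largest $i$ with $U_i\subseteq D$. Every
set $A$ of the target chain satisfies $A\subseteq C_{\iota(A)}$. The \emph{route}
of $A$ is the chain formed by the distinct sets among
\[
U_0,\ U_1,\ \dots,\ U_{\iota(A)},\qquad
U_{\iota(A)}\cup(A\cap\{1,\dots,j\})\quad(j=1,\dots,N).
\]
It leads from $\varnothing$ to $A$, adding one user at a time. It has three
properties.
\begin{itemize}
\item[(R1)] Every set on it belongs to $\cD$. Indeed, $U_i$ is a union of six
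pieces, and $A\cap\{1,\dots,j\}$ is a union of three.
\item[(R2)] Every set $D$ on it satisfies $D\subseteq\cl(F_{\iota(D)})$. If
$D=U_i$, then $\iota(D)\ge i$ and $D\subseteq C_i$. Otherwise $\iota(D)=\iota(A)$
and $D\subseteq A\subseteq C_{\iota(A)}$.
\item[(R3)] If $D^-\subset D$ are consecutive on it and
$\iota(D^-)<i\le\iota(D)$, then $U_i=D$. If $D^-\supseteq U_{\iota(A)}$, there is
no such $i$. Otherwise $D^-$ is one of the nested sets $U_j$, so
$D^-\subsetneq U_i\subseteq D$, which forces equality.
\end{itemize}

\emph{Step 3: Following the routes.} Let $G$ be the maximum of
$g(\ba,\cY_{k+1}(D))$ over all nonempty sets $D$ on all routes. The set $U_s$
lies on the route of $C_s$, and $\cY_{k+1}(U_s)$ contains $z'\triangleleft z''$.
Hence $G\ge G_0$. We prove by induction along each route that
\begin{equation}\label{eq:ind}
\cZ_{k+1}(D)\ \ (\delta_k+2\epsilon|D|,\,G)\text{-supports }F_{\iota(D)}
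\text{ at }\ba .
\end{equation}
For $D=\varnothing$ this is vacuous. Let $D$ follow $D^-$, and put
$\delta=\delta_k+2\epsilon|D^-|\le\delta_{k+1}\le1/2$. By (R1), \eqref{eq:Y},
(S2) and the induction hypothesis, $\cY_{k+1}(D)$ $(\delta,G)$-supports
$F_{\iota(D^-)}$. By (R3), \eqref{eq:seed} and (S1), it also
$(\delta,G)$-supports each $F_i'$ with $\iota(D^-)<i\le\iota(D)$. So it
$(\delta,G)$-supports $F_{\iota(D)}$.

By (R2) and the choice of $G$, Lemma~\ref{lem:compress} applies. It yields
\eqref{eq:ind}, and together with (S2) it yields
\begin{equation}\label{eq:loss}
g(\ba,\cZ_{k+1}(D))\ge g(\ba,\cY_{k+1}(D))-\epsilon G
\ge g(\ba,\cZ_{k+1}(D^-))-\epsilon G .
\end{equation}

\emph{Step 4: The new ladder.} Choose a set $A^*$ of the target chain on whose
route the maximum $G$ is attained. Apply \eqref{eq:loss} from the maximizing set
to the end of that route, which involves at most $N$ sets. This gives
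\[
g:=g(\ba,\cZ_{k+1}(A^*))\ge(1-N\epsilon)G .
\]
Since $\delta_{k+1}=\delta_k+3N\epsilon\le1$, it follows that
$\delta_{k+1}g\ge(\delta_k+2N\epsilon)G$. By \eqref{eq:ind} and (S1), for every
set $A$ of the target chain, $\cZ_{k+1}(A)$ $(\delta_{k+1},g)$-supports
$F_{\iota(A)}$, whose closure contains $A$. The target chain, cut off at $A^*$,
is therefore a level-$(k+1)$ ladder at $\ba$. Its gain is at least
$(1-N\epsilon)G_0\ge\frac34G_0$. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}

\emph{Correctness.} No iteration increases $\Phi$. By Lemma~\ref{lem:double} and
the choice of $\ba^k$,
\begin{equation}\label{eq:geo}
g_k(\ba^k)\le\tfrac12\big(g_k(\ba^{k+1})+g_k(S_k(\ba^{k+1}))\big)
\le\tfrac23\,g_{k+1}(\ba^{k+1}).
\end{equation}
Suppose that user $n$ can improve at $\ba^0$. Then both elements of
$\cZ_0(\{n\})$ give potential at most $\Phi(\ba^0)$, and their values of $t$ are
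$0$ and $v_n$. So $\varnothing\subset\{n\}$ is a level-$0$ ladder of positive
gain, and $g_0(\ba^0)>0$.

We rule this out by Goemans' argument \cite{radzik}. List the coefficients of
$\Phi$, padded with zeros, in a vector $c\in\mathbb{R}^\nu$, where $\nu=N^2$. Each
$g_k(\ba^k)$ is a difference of two values of $\Phi$. It therefore equals
$\langle y_k,c\rangle$ for some $y_k\in\{0,\pm1\}^\nu$. By \eqref{eq:geo}, the
system
\[
\langle y_0,x\rangle=1,\qquad\langle2y_{k+1}-3y_k,x\rangle\ge0\quad(0\le k<K)
\]
has the solution $x=c/g_0(\ba^0)$. Its coefficients are integers of absolute
value at most $5$. Applying Cramer's rule to a minimal face gives a solution with
$|x_j|\le\nu!\,5^\nu$ for all $j$. For that solution,
$(3/2)^K\le\langle y_K,x\rangle\le\nu\cdot\nu!\,5^\nu$, contrary to \eqref{eq:K}.
So $\ba^0$ is an equilibrium.

\emph{Running time.} We have $1/\epsilon=N^{O(1)}$. Each $\cZ_k(D)$ thus has at
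most $N^{O(d)}$ elements, independently of $k$, and each $\cY_k(D)$ has at most
$N^{O(d^2)}$. There are $(K+1)|\cD|=N^{O(d^2)}$ menus, so all libraries are built
with $N^{O(d^2)}$ operations.

To compute $g_k(\ba)$ and $S_k(\ba)$, try each $P\in\cA$ with
$g=g(\ba,\cZ_k(P))\ge0$ as the last set of a ladder. For each nonempty
$P'\in\cA$, find the largest set $F$ that $\cZ_k(P')$ $(\delta_k,g)$-supports.
This takes $N$ tests of membership in the convex hull of $N^{O(d)}$ points of
$\mathbb{R}^d$. Mark $P'$ if $P'\subseteq\cl(F)$, which is decided by computing
least-norm solutions of linear systems. A ladder ends at $P$ exactly when $P$ can
be reached from $\varnothing$ through marked sets by adding one user at a time.
All of this takes $N^{O(d^2)}$ operations.

Only $0$--$1$ assignments are passed from one menu to another, and from one
iteration to the next. Every other number is computed afresh from the input and
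these assignments, by linear algebra and by linear programming in dimension
$O(d^2)$. For fixed $d$ and rational input, all numbers thus have polynomial bit
length. \qed

\subsection{Proof of Theorem \ref{thm:exp}}\label{pf:exp}

\emph{Construction.} Let $N=4q$. Block $j\in\{1,\dots,q\}$ has four binary
variables $s_{j1},\dots,s_{j4}$. The corresponding offloading decisions are
$s_{j1}$, $1-s_{j2}$, $s_{j3}$ and $1-s_{j4}$. Put
\[
\alpha_j=100^{-j},\qquad w_j=100^{(q+4)j},\qquad\beta_j=w_j^2/100,\qquad
A_j=4\sum_{1\le l<j}\alpha_l ,
\]
where $\alpha_0=w_0=1$. Define six linear forms:
\begin{align*}
A&=\sum_j\alpha_j(s_{j1}+s_{j2}+s_{j3}+s_{j4}),&
B&=\sum_j\beta_j(-s_{j1}+2s_{j2}+s_{j3}-2s_{j4}),\\
X&=\sum_j(s_{j1}-s_{j2}+s_{j3}-s_{j4}),&
\Delta_i&=\sum_jw_j(s_{ji}-s_{j,i+1})\quad(i=1,2,3).
\end{align*}
Up to a constant, the potential is $C\,X(X-1)+\Phi'$, where
\[
\Phi'=\sum_{i=1}^3\Delta_i^2+\sum_jw_j^2(s_{j4}-s_{j1})+AB
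+\sum_j\beta_j\Big[\Big(A_j-\frac{\alpha_{j-1}}2\Big)s_{j1}-s_{j2}
-\frac{\alpha_{j-1}}2s_{j3}-s_{j4}\Big].
\]
Take $J$ to be its Hessian in the offloading decisions, and absorb the linear
terms and the squares $a_n^2=a_n$ into $L$. Then $J$ has rank at most six. Since
$X=\sum_na_n-2q$, a large $C=2^{O(q^2)}$ makes all entries of $J$ positive. It
also ensures that, when $X\in\{0,1\}$, a flip is improving exactly when it keeps
$X\in\{0,1\}$ and lowers $\Phi'$.

A block is at \emph{stage} $r$ if exactly its first $r$ variables equal one. It
is \emph{idle} at stages $0$ and $4$, and it then contributes nothing to $B$, $X$
or the $\Delta_i$.

\emph{Possible moves.} Suppose that block $j$ is at some stage and that all
higher blocks are idle. Let $A'\le A_j<1/20$ be the contribution of the lower
blocks to $A$. In the estimates below, the neglected terms involving lower blocks
total at most $10w_jw_{j-1}=10^{-5}\alpha_q\beta_j$.

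(a) The first two sums in $\Phi'$, restricted to block $j$, equal $2w_j^2$ times
the number of indices $i$ with $s_{ji}<s_{j,i+1}$. A flip in block $j$ that does
not lead to a stage raises this quantity by at least $200\beta_j$. The other
terms change by less than $2\beta_j$, so the flip is not improving.

(b) Advancing block $j$ to stage $1$, $2$, $3$ or $4$ changes $\Phi'/\beta_j$ by
\[
A_j-A'-\frac{\alpha_{j-1}}2,\qquad2A'-1,\qquad
A'-\frac{\alpha_{j-1}}2,\qquad-2A'-1,
\]
respectively, with an error of less than $\alpha_{j-1}/4$. The error bound holds
because $0\le A-A'\le5\alpha_j$ and $|B|\le3\beta_j$. So the step $0\to1$ lowers
$\Phi'$ exactly when all lower variables equal one. The step $2\to3$ lowers it
exactly when they all equal zero. The steps $1\to2$ and $3\to4$ always lower it.

(c) At stages $1$, $2$ and $3$, block $j$ contributes $-\beta_j$, $\beta_j$ and
$2\beta_j$ to $B$. The term $AB$ then decides every flip in a lower block. At
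stage $1$, exactly the flips from zero to one lower $\Phi'$. At stages $2$ and
$3$, exactly the flips from one to zero do so.

\emph{Counting.} Suppose that blocks $1,\dots,j$ are at stage $0$ and all others
are idle. We claim that every maximal improvement path begins with at least
$4(2^j-1)$ moves, all within these blocks, that bring them to stage $4$. For
$j=0$ there is nothing to prove.

For $j\ge1$, the induction hypothesis first brings blocks $1,\dots,j-1$ to stage
$4$. All blocks are now idle and $X=0$. By (a) and (b), no block above $j$ can
move before block $j$ reaches stage $4$. The only improving move takes block $j$
to stage $1$, with $X=1$. By (a)--(c), the only next move takes it to stage $2$,
with $X=0$.

Until all lower variables are zero, the only possible moves now reset one of
them, and such a move always exists. Indeed, $X$ is the number of lower ones in
odd positions minus the number in even positions. If $X=1$, an odd one can be
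reset. If $X=0$ and some one remains, an even one can be reset. When all are
zero, block $j$ must advance to stage $3$ and then to stage $4$.

The induction hypothesis now applies to the lower blocks again. The total is at
least $8(2^{j-1}-1)+4=4(2^j-1)$ moves. Taking $j=q$ proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:many}}\label{pf:many}

Membership in PLS follows from Lemma~\ref{lem:game}. Finding a single-flip
locally maximum cut in a simple graph with positive integer weights $w_e$ is
PLS-complete \cite{sy}. Take such a graph with $N$ vertices, none isolated, and
put $\kappa=3N\max_ew_e$. Use one user of power $1$ per vertex and one antenna
per edge. At antenna $e$, one endpoint has channel coefficient
$\lceil\kappa\sqrt{w_e}\rceil$, the other has coefficient $1$, and all other users
have coefficient $0$.

Then $J_{nm}=0$ for distinct nonadjacent vertices, and
$0\le J_{nm}-\kappa^2w_e\le\kappa^2/N$ for $e=\{n,m\}$. Choose
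$L_n=\frac12\sum_{m\ne n}J_{nm}$. By Section~\ref{pf:game}, every positive
threshold arises from a suitable local overhead. Now $-2\Phi(\ba)$ is the weight,
with respect to $J$, of the cut defined by $\ba$. A flip that improves the
original cut improves this one by at least $\kappa^2-(N-1)\kappa^2/N>0$. So every
equilibrium gives a locally maximum cut. \qed

\subsection{Proof of Theorem \ref{thm:bands}}\label{pf:bands}

Let $\Pi_f=\omega_f+\sum_na_nq_{nf}$, and put
\[
\Psi(\ba)=\sum_n\pi_na_n-\sum_f\ln\Pi_f .
\]
Changing $a_n$ from $0$ to $1$ changes $\Psi$ by $\pi_n-R_n(\ba)\ln2/W$. So the
equilibria are the local minima of $\Psi$. They exist, and since $e^\Psi$ is a
rational number of polynomial bit length, the problem is in PLS.

For hardness we start from the generic PLS-complete problem \cite{jpy}. A Boolean
circuit computes, from a string $x$, a successor $\mathsf S(x)$ and a binary
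integer $\mathsf V(x)$. The task is to find $x$ with
$\mathsf V(\mathsf S(x))\ge\mathsf V(x)$. Let the circuit have $m$ nodes, each an
input or a gate with two predecessors.

We use a small rational $\lambda>0$ and put
\[
\gamma=\lambda^{2m+1},\qquad\zeta=\lambda^{2m+2},\qquad
\xi=\lambda^{4m+3},\qquad\eta=\lambda^{4m+4}.
\]
In this proof, $O(\cdot)$ hides factors of at most $2^{\operatorname{poly}(m)}$,
uniformly in the profile and in all sufficiently small $\lambda$. Hence
$\lambda=2^{-\operatorname{poly}(m)}$ suffices for every comparison below. A user
is \emph{on} if it offloads.

\emph{Users.} Take two copies of the circuit. Each input node has two users, with
output bits $0$ and $1$. Each gate has four users, one per pair of predecessor
bits, and the output bit of such a user is the gate's value on that pair. For a
node $j$, let $\nu_j$ be the number of its users that are on, and let $o_j$ be
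the sum of their output bits. Let $V_c$ be the linear function of the $o_j$ that
reads $\mathsf V$ in binary from copy $c\in\{1,2\}$.

For integers $i,i'$, let $\chi(i,i')=(i,\,1-i,\,-i',\,i'-1)$, and let
$u=(1,1,-1,-1)$. The coordinates of each of these vectors sum to zero, and
$\langle\chi(i,i'),u\rangle=2$. For two pairs of bits, the inner product of their
vectors $\chi$ is the number of positions in which they agree.

Let $k$ be one more than the number of node users. For each pair of bits
$(i,i')$, add $k$ \emph{fillers} with vector $f_n=\chi(i,i')+u$. Let $X$ be the
number of node users and fillers that are on, minus $k$. Finally, add two
\emph{jammers}, with decisions $y_1$ and $y_2$.

\emph{Residuals.} Fix $c\in\{1,2\}$ and write $\bar c=3-c$. Number the nodes
$1,\dots,2m$, first those of copy $c$ and then those of copy $\bar c$, each in
topological order. Give every node user a \emph{label} and every node a
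\emph{target}, as follows.
\begin{itemize}
\item At a gate with predecessors $j',j''$, the user for $(i,i')$ has label
$\chi(i,i')$. The target is $\chi(o_{j'},o_{j''})$.
\item At an input of copy $c$, both labels and the target are $\chi(0,0)$.
\item At an input of copy $\bar c$, the user with output bit $i$ has label
$\chi(i,i)$. The target is $\chi(o_{j'},o_{j'})$, where $j'$ is the corresponding
output node of $\mathsf S$ in copy $c$.
\end{itemize}
Let $\rho_j^c$ be the sum of the labels of the users of node $j$ that are on,
minus the target. Then $\langle\rho_j^c,u\rangle=2(\nu_j-1)$. If all $\rho_j^c$
vanish, copy $c$ correctly evaluates the circuit on some $x$, and copy $\bar c$
correctly evaluates it on $\mathsf S(x)$. With the numbering for $c$, define
\begin{align*}
r^c&=\sum_{j=1}^{2m}\lambda^j\rho_j^c-\zeta\sum_{\text{fillers }n}a_nf_n,&
Q_c&=\|r^c\|^2+\sum_{j=1}^{2m}\lambda^{2j}(\nu_j-1),\\
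H_c&=Q_c+\gamma\big(V_c-V_{\bar c}+\tfrac12\big),&
\ell_0&=\gamma(V_1+V_2)-\xi X .
\end{align*}
The functions $r^c$, $\ell_0$ and $\ell_c=H_c-\|r^c\|^2$ are affine in $\ba$, and
the four coordinates of $r^c$ sum to zero.

We always have $Q_c\ge0$. This is clear if all $\rho_j^c$ vanish. Otherwise let
$j$ be the first index with $\rho_j^c\ne0$. Each earlier node has exactly one
user on, so the target of $j$ is the label of one of its users. Then
$Q_c=\lambda^{2j}(\|\rho_j^c\|^2+\nu_j-1+O(\lambda))>0$, because
$\|\rho_j^c\|^2=2$ if $\nu_j=0$. Consequently $H_1+H_2\ge\gamma$.

\emph{Subbands.} Specify the ten total powers by
\begin{gather*}
\Pi_{c,i}=1+\eta^3X+\eta^4r_i^c-\tfrac18\eta^8\ell_c+\eta^{-9}y_c
\qquad(c=1,2;\ i=1,\dots,4),\\
\Pi_9=1+\eta X,\qquad\Pi_{10}=1+y_1+y_2 .
\end{gather*}
For small $\lambda$, these affine functions have positive constant terms and
nonnegative coefficients. They thus define valid $\omega_f$ and $q_{nf}$. Give
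each jammer $\pi_n=\ln(2\eta^{-36})$. Give every other user
\[
\pi_n=-\ln(1-\eta)-4\ln(1-\eta^3)+\ln\big(1+\tfrac12\eta^8\ell_{0,n}\big)>0,
\]
where $\ell_{0,n}$ is the coefficient of $a_n$ in $\ell_0$.

If $y_c=0$, a second-order expansion, using $\sum_ir_i^c=0$, gives
\[
-\sum_i\ln\Pi_{c,i}=-4\ln(1+\eta^3X)+\tfrac12\eta^8H_c+O(\eta^9).
\]
If $y_c=1$, the same sum is $-\ln\eta^{-36}+O(\eta^9)$. Hence, up to an additive
constant,
\begin{equation}\label{eq:psi}
\Psi=y_1y_2\ln\tfrac43+\kappa(X)-4(1-y_1-y_2)\ln(1+\eta^3X)
+\tfrac12\eta^8\Big[\ell_0+\sum_c(1-y_c)H_c+O(\eta)\Big],
\end{equation}
where
\[
\kappa(X)=-\ln(1+\eta X)-X\ln(1-\eta)-4\ln(1+\eta^3X)-4X\ln(1-\eta^3).
\]
Note that $\kappa(0)=\kappa(-1)=0$ and
$\kappa(X)=\frac12\eta^2X(X+1)+O(\eta^3)$.

\emph{Equilibria.} Consider a local minimum of $\Psi$. The first term of
\eqref{eq:psi} forces $y_1y_2=0$, and the second forces $X\in\{-1,0\}$. Some $c$
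has $H_c\ge\gamma/2$, so if both jammers were off, switching on that jammer would
lower $\Psi$. Thus $y_c=0$ and $y_{\bar c}=1$ for some $c$. For flips of node
users and fillers that keep $X\in\{-1,0\}$, only the bracket in \eqref{eq:psi}
varies. Up to a constant, it equals
\begin{equation}\label{eq:mode}
Q_c+2\gamma V_c-\xi X+O(\eta).
\end{equation}

Suppose that $\rho=\rho_j^c$ is the first nonzero residual. A flip in node $j$
affects no earlier residual. It changes $V_c$ only if $j\le m$, in which case
$\gamma\le\lambda^{2j+1}$. So it changes \eqref{eq:mode} by $\lambda^{2j}$ times
the change of $\|\rho\|^2+\nu_j$, up to $O(\lambda^{2j+1})$. Switching a filler
$n$ on changes \eqref{eq:mode} by
$-2\zeta\lambda^j(\langle\rho,f_n\rangle+O(\lambda))$, and switching it off
changes it by $2\zeta\lambda^j(\langle\rho,f_n\rangle+O(\lambda))$. There are two
cases.
\begin{itemize}
\item Let $\nu_j=0$. If $X=-1$, switch on a user whose label is the target. This
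lowers $\|\rho\|^2+\nu_j$ from $2$ to $1$. If $X=0$, some filler $n$ is on, by
the choice of $k$. It has $\langle\rho,f_n\rangle\le-2$, so switching it off is
improving.
\item Let $\nu_j\ge1$. Some user of the node that is on has a label $\chi$ with
$\langle\rho,\chi\rangle\ge1$. Indeed, any label other than the target will do,
and if all these labels equal the target, then $\rho=(\nu_j-1)\chi\ne0$. If
$X=0$, switch this user off. This changes $\|\rho\|^2+\nu_j$ by
$-2\langle\rho,\chi\rangle+1\le-1$. If $X=-1$, one of the $k$ fillers with vector
$\chi+u$ is off. Since $\langle\rho,\chi+u\rangle\ge1$, switching it on is
improving.
\end{itemize}
So all $\rho_j^c$ vanish. Also $X=0$, since otherwise switching on a filler would
change \eqref{eq:mode} by $-\xi+O(\lambda^{4m+4})<0$.

Thus $V_c=\mathsf V(x)$ and $V_{\bar c}=\mathsf V(\mathsf S(x))$, where $x$ is the
input of copy $c$. Copy $\bar c$ is correctly evaluated, so the first $m$
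residuals in the numbering for $\bar c$ vanish, and
$Q_{\bar c}=O(\lambda^{2m+2})$. Switching off jammer $\bar c$ is not improving,
so \eqref{eq:psi} gives $H_{\bar c}\ge-O(\eta)$. Dividing by $\gamma$ yields
$V_{\bar c}-V_c+\frac12\ge-O(\lambda)$. Both values are integers, and therefore
$\mathsf V(\mathsf S(x))\ge\mathsf V(x)$. \qed

\end{document}
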